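# Local controllability of a robot's finger: the critical scaling ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-similar robot finger of Lai and Loreti, with scaling ratio $\rho$ and rotation angle $\omega$. If $\rho\geq\sqrt{2+\sqrt2}$, its asymptotic workspace has zero area for every angle. Below this value the workspace contains a neighbourhood of the base of the finger for an open and dense set of pairs $(\rho,\omega)$. For small angles, again on an open and dense set, such a neighbourhood is reached by configurations without self-intersections.

## 1. Introduction

The purpose of this paper is to find how fast the phalanxes of a self-similar robot finger may shrink, if the finger is to reach every point close to its base.

In the model of Lai and Loreti [LL14] each phalanx carries two binary controls. The first gives the $j$-th phalanx length $0$ or $\rho^{-j}$. The second leaves its direction unchanged or turns it by a fixed angle $\omega$. The limit positions of the fingertip form the *asymptotic workspace*. The finger is *locally controllable* if this set contains a neighbourhood of the base.

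We show that the critical ratio for this property is
$$\rho_c=\sqrt{2+\sqrt2}=1.8477\ldots$$
For $\rho\geq\rho_c$ the workspace has zero area. For $\rho<\rho_c$ the finger is locally controllable on an open and dense set of parameters, and some exceptional parameters do exist. When the angle is small enough in terms of $\rho$, the open and dense statement remains true if self-intersecting configurations are forbidden. We also prove that when $\omega/\pi$ is irrational, one interior point anywhere in the workspace implies local controllability.

### 1.1. Previous work and motivations

The reachability results collected in [LL14] come from configurations that rotate at every junction. Their tips are the numbers $\sum u_j\lambda^{-j}$ with $u_j\in\{0,1\}$ and $\lambda=\rho e^{i\omega}$.

Komornik and Loreti [KL07] showed that these numbers fill a disc around the origin when $\rho$ is close to $1$. Hare and Sidorov [HS16] obtained interior points for every $\rho<2^{1/4}$. Shmerkin and Solomyak [SS16] obtained positive area for $\rho<\sqrt2$, outside a set of bases of dimension zero. For $\rho>\sqrt2$ these configurations cover zero area, so the rotation control must be used. For further results on the finger and on a related manipulator we refer to [LL12] and [LLV14].

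The condition excluding self-intersections in [LL14] is $\rho\geq2$, for one particular angle. This leaves open how far local controllability is compatible with physically meaningful configurations.

Interior points are harder to obtain than positive area, and the second property does not imply the first for general self-similar sets [CJPPS06, JX27]. Feng and Feng [FF22] find interior points for typical translations when the contraction ratios are below $1/2$ and the similarity dimension exceeds twice the ambient dimension. They conjecture that the factor two is unnecessary. The method of Moreira and Yoccoz [MY01] reaches the sharp threshold for sums of Cantor sets, but it perturbs a large number of independent parameters; see also [Tak18]. The finger has only two parameters. We obtain the missing freedom from the directions that the finger takes at widely separated times.

Several of our tools are known. We use Hochman's dimension theorem [Hoc15]. Lemma 6 combines the Erdős–Kahane argument (see [PSS00], and [MS18] for a fixed base) with Shmerkin's idea of smoothing a measure of full dimension by convolution [Shm14]. Covering by random translates goes back to Rogers [Rog57], and the stable covering condition (5.3) is in the spirit of [MY01]. The accumulation of small differences in Section 6 follows an idea of Erdős and Komornik [EK98].

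### 1.2. Organization of the paper

Section 2 recalls the model and states the results. In Section 3 we count configurations and find $\rho_c$. Sections 4 and 5 construct a disc in the workspace. In Section 6 we pass from this disc to a neighbourhood of the base. Self-intersections are treated in Section 7.

## 2. The model

Fix $\rho>1$ and $\omega\in(0,\pi)$, and set $\zeta=e^{-i\omega}$. A *letter* is a pair $(u,v)\in\{0,1\}^2$. It is an *extension* if $u=1$, it is *retracted* if $u=0$, and it is a *rotation* if $v=1$. A word without rotations is *straight*.

Let $f_{(u,v)}(z)=\zeta^v(z+u)/\rho$. For a word $w=(u_1,v_1)\cdots(u_n,v_n)$ let $f_w=f_{(u_1,v_1)}\circ\cdots\circ f_{(u_n,v_n)}$. Then
$$f_w(z)=x_w+\rho^{-n}\zeta^{v_1+\dots+v_n}z,\qquad x_w=\sum_{j=1}^nu_j\rho^{-j}\zeta^{v_1+\dots+v_j},$$
and $x_w$ is the position of the $n$-th junction.

### 2.1. Reachable workspace and main results

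The asymptotic workspace is the compact set
$$\mathcal R=\Big\{\sum_{j\geq1}u_j\rho^{-j}\zeta^{v_1+\dots+v_j}\ :\ u_j,v_j\in\{0,1\}\Big\}.$$
We say that an infinite control sequence *reaches* the sum of its series. Its configuration has *no self-intersections* if its extended phalanxes form a simple polygonal line.

**Theorem 1.**

1. *If $\rho\geq\rho_c$, then $\mathcal R$ has zero area for every $\omega$.*
2. *The finger is locally controllable for all $(\rho,\omega)$ in an open and dense subset of $(1,\rho_c)\times(0,\pi)$.*
3. *Given $1<\rho_1<\rho_2<\rho_c$, there is $\omega_1>0$ such that, for all $(\rho,\omega)$ in an open and dense subset of $(\rho_1,\rho_2)\times(0,\omega_1)$, every point of a neighbourhood of $0$ is reached by a configuration without self-intersections.*

**Theorem 2.** *Let $\rho>1$ and let $\omega/\pi$ be irrational. The finger is locally controllable if and only if $\mathcal R$ has non-empty interior.*

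**Notation.** We write $|E|$ for the area of $E$, and $B(r)$, $\overline B(r)$ for the open and closed discs of radius $r$ centred at $0$. Sums of sets are Minkowski sums. We write $E\prec E'$ if $E'$ contains a translate of $E$. For any fixed choice of signs,
$$\Big\{0,\sum_i\pm z_i\Big\}\prec\sum_i\{0,z_i\}.\tag{2.1}$$
Finally, $\mathcal R_\ell\subset\mathcal R$ is the set of points reached by sequences in which every run of retracted letters contains at most $\ell$ rotations.

## 3. Counting configurations

Along a run of retracted phalanxes only the number of rotations matters, and not their order. This determines the value of $\rho_c$.

*Proof of Theorem 1(1).* Splitting a control sequence at its first extension gives
$$\mathcal R=\{0\}\cup\bigcup_{k\geq1}\bigcup_{j=0}^k\rho^{-k}\zeta^j(1+\mathcal R).$$
Suppose that $|\mathcal R|>0$. The sets $\zeta^j(1+\mathcal R)$ lie in a fixed disc, so for large $k$ the union of $k+1$ of them has area strictly less than $(k+1)|\mathcal R|$. Hence
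$$1<\sum_{k\geq1}(k+1)\rho^{-2k}=(1-\rho^{-2})^{-2}-1,$$
which is equivalent to $\rho^2<2+\sqrt2$. ∎

**Remark 3.** If $\zeta$ has finite order $q$, then $k+1$ may be replaced by $\min\{k+1,q\}$. So for every rational $\omega/\pi$ the area vanishes on an interval of ratios below $\rho_c$, and Theorem 1(2) cannot hold for all parameters.

**Lemma 4.** *Let $1<\rho_2<\rho_c$. There are integers $\ell,b\geq1$ and a set $\mathcal A$ of more than $\rho_2^{2\ell}$ words with the following properties. Each word has length $\ell$, has $b$ rotations, begins with $(1,1)$ and ends with an extension. The $x_w$, $w\in\mathcal A$, are distinct as polynomials in $\rho^{-1}$ and $\zeta$.*

*Proof.* Consider the words with extension digits $0^{k-1}1$ and rotation digits $1^j0^{k-j}$, where $k\geq1$ and $0\le j\le k$. Different concatenations of these words give different polynomials. The number $N_n$ of concatenations of length $n$ has generating function $\big(1-\sum_{k\geq1}(k+1)x^k\big)^{-1}$, whose radius of convergence is $\rho_c^{-2}$. So $N_n>(n+1)\rho_2^{2n+2}$ for some $n$. Keep the concatenations with the most frequent number of rotations, and put $(1,1)$ in front of each. ∎

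The next two sections prove the following statement.

**Proposition 5.** *Let $\rho_2$ and $\ell$ be as in Lemma 4. Every non-empty open set $\mathcal U\subset(1,\rho_2)\times(0,\pi)$ has a non-empty open subset on which all the sets $\mathcal R_\ell$ contain one and the same open disc.*

The proof has three stages. At an algebraic point of $\mathcal U$, a disc can be covered if we are allowed some additional digits pointing in freely chosen directions (Section 4). After a small change of $\omega$, these digits are supplied by integer polynomials with very small values, placed at much earlier times (Section 5.2). Such polynomials need the same phalanx many times over, and a small change of $\rho$ provides the copies (Section 5.3).

## 4. A covering lemma at algebraic parameters

### 4.1. Cells

Consider the bases $\rho_0\in(1,2)$ in which $1$ has a *finite expansion*, that is, the zeros of the functions
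$$P=P(\rho)=1-\sum_{j=1}^La_j\rho^{-j},\qquad a_j\in\{0,1\},\quad a_L=1.$$
They are algebraic units. They are dense in $(1,2)$, as one sees by truncating an expansion of $1$ in an arbitrary base.

Choose such a $\rho_0$ so that the line $\rho=\rho_0$ meets $\mathcal U$ and the $x_w$, $w\in\mathcal A$, remain distinct as polynomials in $\zeta$. The last condition excludes finitely many values. Then fix $s$ with
$$(\#\mathcal A)^s>\rho_0^{2(s\ell+L+2)}.\tag{4.1}$$

A *cell* is a word $\sigma w_1\cdots w_s(0,v)$. Here $w_i\in\mathcal A$, and the *switch* $\sigma$ is a straight word with extension digits $0^{L+1}$, $10^L$ or $0a_1\cdots a_L$. Put
$$\Lambda=\rho^{-(s\ell+L+2)}\zeta^{sb},\qquad D=\rho^{-L}\{x_{w_1\cdots w_s}:w_i\in\mathcal A\}.$$
The map of a cell has linear part $\Lambda\zeta^v$. Its translation part, multiplied by $\rho$, ranges over $D+\{0,1,1-P\}$.

We next choose $\zeta_0=e^{-i\omega_0}\in\mathbb Q(i)$ so that the maps $z\mapsto\Lambda z+\rho^{-L}x_{w_1\cdots w_s}$ have no exact overlaps at $(\rho_0,\omega_0)$.

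In a composition of these maps, the $i$-th word of $\mathcal A$ involves only the powers $\zeta^j$ with $(i-1)b<j\le ib$. An exact overlap therefore makes $\zeta_0$ a root of a non-zero polynomial whose coefficients are algebraic integers. Up to a power of the unit $\rho_0$, its leading coefficient is the leading coefficient $c$ of some $x_w-x_{w'}$ with $w,w'\in\mathcal A$. Thus $c\zeta_0$ is an algebraic integer for one of finitely many $c\neq0$. This bounds the denominator of $\zeta_0$, so only finitely many points of the unit circle are excluded.

The points of $\mathbb Q(i)$ are dense in the unit circle. Hence we can take $(\rho_0,\omega_0)\in\mathcal U$ with no exact overlaps and with $\zeta_0$ not a root of unity.

Hochman's theorem [Hoc15, Corollary 1.7] concerns finite systems of contracting similarities of $\mathbb R^d$ with algebraic coefficients, no exact overlaps, and linear parts having no common non-trivial invariant subspace. It states that the Hausdorff dimension of the attractor is the minimum of $d$ and the similarity dimension. By (4.1), at $(\rho_0,\omega_0)$ the set
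$$K=\sum_{x\geq0}\Lambda^xD$$
has Hausdorff dimension $2$.

Let $Q\in\mathbb Z[z]$ be an irreducible polynomial vanishing at $\Lambda(\rho_0,\omega_0)$. Let $d$ be its degree and $H_1$ the sum of the absolute values of its coefficients. Set
$$N=2^{H_1+1}(d+1),\qquad\Gamma=\Lambda^N,\qquad C=\sum_{j\geq0}\Gamma^j\{0,1\}.$$

### 4.2. Random directions

In this subsection everything is evaluated at $(\rho_0,\omega_0)$. In particular $\Gamma$ is not real. Write $E_t=K+tC$.

**Lemma 6.** *There are $\beta\in[1,2]$ and $\alpha>0$ with the following property. For $|t|=\beta$ and $0<r<1$ there is a square $S$ of side $r$ that meets $E_t$ and satisfies $|S\setminus E_t|=O(r^{2+\alpha})$, uniformly in $t$.*

*Proof.* Let $\mu_C$ be the law of $\sum\epsilon_j\Gamma^j$, with independent fair digits $\epsilon_j\in\{0,1\}$. Then
$$|\widehat\mu_C(\xi)|=\prod_{j\geq0}|\cos\pi y_j|,\qquad y_j=\Re(\bar\xi\,\Gamma^j),$$
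and
$$y_j=2\Re(\Gamma^{-1})y_{j+1}-|\Gamma|^{-2}y_{j+2}.$$
Let $k_j$ be an integer nearest to $y_j$, and let $A=(1+|\Gamma|^{-1})^2$. Call $j$ *bad* if $|y_j-k_j|\geq1/(2A)$. Given $k_{j+1}$ and $k_{j+2}$, the recurrence leaves at most $A+1$ values for $k_j$. It leaves at most one if none of $j,j+1,j+2$ is bad.

Let $|\xi|\le X=|\Gamma|^{-n}$, so that $|k_n|,|k_{n+1}|\le1$. The frequencies with at most $\epsilon n$ bad indices $j\le n+1$ give at most
$$9(A+1)^{3\epsilon n}\sum_{i\le\epsilon n}\binom{n+2}{i}$$
pairs $(k_0,k_1)$. For a small fixed $\epsilon$ this is $O(X^{1/2})$. Since $\Gamma$ is not real, each pair confines $\xi$ to a set of bounded diameter. For all other $|\xi|\le X$ we have $|\widehat\mu_C(\xi)|\le(\cos\frac{\pi}{2A})^{\epsilon n}$.

Consequently $\Psi(x)=\max_{|\xi|=x}|\widehat\mu_C(\xi)|^2$ satisfies
$$\int_1^2\Psi(\beta x)\,d\beta=O(x^{-2\alpha})$$
for some $\alpha\in(0,1)$.

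Since $\dim K=2$, Frostman's lemma and the Fourier formula for energies [Mat95] give a probability measure $\mu$ on $K$ with $\int|\widehat\mu|^2|\xi|^{-\alpha}d\xi<\infty$. By Fubini's theorem there is $\beta\in[1,2]$ with
$$\int|\widehat\mu(\xi)|^2\,\Psi(\beta|\xi|)\,|\xi|^\alpha\,d\xi<\infty.$$
For $|t|=\beta$, the convolution of $\mu$ with the image of $\mu_C$ under $z\mapsto tz$ therefore has a density $g\in L^2$. It vanishes outside $E_t$ and satisfies $\|g(\cdot+h)-g\|_2^2=O(|h|^\alpha)$, uniformly in $t$.

Summing over a grid of squares of side $r$, we get
$$\sum_S|S\setminus E_t|\int_Sg^2\le\sum_S\iint_{S\times S}|g(z)-g(z')|^2\,dz\,dz'=O(r^{2+\alpha}).$$
On the other hand, $\sum_S\int_Sg^2\geq1/|E_t|$ is bounded below. So some square with $\int_Sg^2>0$ has the required property. ∎

Put $R=\max_K|z|+2\max_C|z|+2$. Choose an integer $M$ such that every $z$ with $|z|\le\max\{2R,|\Gamma|^{-2}\}$ lies within distance $1$ of some $p+q\Gamma$ with $p,q\in\{-M,\dots,M\}$. For a large odd integer $k$ set $m=6\cdot4^Mk$, $\delta=|\Gamma|^m$ and
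$$K_m=\sum_{x=0}^{Nm-1}\Lambda^xD,\qquad C_m=\sum_{j=0}^{m-1}\Gamma^j\{0,1\},\qquad G=\sum_{j=0}^k\Gamma^j\{-M,\dots,M\}.$$
Applying the property of $M$ to successive remainders, we see that every point of $\overline B(2R)$ lies within $|\Gamma|^{k-1}$ of $G$.

**Lemma 7.** *There is an even integer $J$, independent of $k$, such that the following holds for all large odd $k$. Let $l_1,\dots,l_{2J}\in\mathbb C$ satisfy $|\Gamma|^k\le|l_j|\le|\Gamma|^{k-1}$. Then there are unit complex numbers $\theta_e$, $e\in\mathbb Z/J$, such that*
$$\overline B(R)\subset K_m+tC_m+G+\sum_{i=0}^{J-1}\{0,\gamma_0\gamma^il_{p+2i}\theta_{e-i}\}+\overline B((R-1)\delta)$$
*whenever $|t|=\beta$, $|\gamma_0|=|\gamma|=1$, $p\in\{1,2\}$ and $e\in\mathbb Z/J$.*

*Proof.* Choose the $\theta_e$ independently and uniformly. Fix $x\in\overline B(R)$ and the data $t,\gamma_0,\gamma,p,e$. Put $z_i=\gamma_0\gamma^il_{p+2i}\theta_{e-i}$.

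Let $S$ be the square of Lemma 6 with $r=10|\Gamma|^{k-1}$. Choose $g\in G$ such that $x-g$ is within $r/10$ of its centre. The $J/2$ points $x-g-z_{2i}-z_{2i+1}$ are independent and lie in $S$.

The map sending the arguments $\psi,\psi'$ of $z_{2i},z_{2i+1}$ to their sum has Jacobian comparable to $r^2|\sin(\psi-\psi')|$. It is at most two-to-one where this does not vanish. Treat separately the event $|\sin(\psi-\psi')|<r^{\alpha/2}$. It follows that each of our points misses $E_t$ with probability
$$O\big(r^{\alpha/2}+r^{-2-\alpha/2}|S\setminus E_t|\big)=O(r^{\alpha/2}).$$
All of them miss $E_t$ with probability $O(r^{\alpha J/4})$. This is $o(\delta^{10})$ once $\alpha J/4>60\cdot4^M$.

The five-dimensional set of data $(x,t,\gamma_0,\gamma)$ has a $\delta^2$-net with $O(\delta^{-10})$ points, and there are $2J$ pairs $(p,e)$. So for some choice of the $\theta_e$ we have $x\in E_t+G+\sum_i\{0,z_i\}$ for all data in the net. Passing to arbitrary data causes an error $O(\delta^2)$, which is at most $\delta$ for large $k$. Finally, $E_t\subset K_m+tC_m+\overline B((R-2)\delta)$. ∎

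## 5. How to place a disc in the workspace

We now regard $P,D,\Lambda,\Gamma,K_m,C_m,G$ as functions of $(\rho,\omega)$. We write $\Gamma_0$ for the value of $\Gamma$ at $(\rho_0,\omega_0)$, and we keep $\delta=|\Gamma_0|^m$.

### 5.1. Auxiliary digits

Let $Q_*\in\mathbb Z[z]$ be an irreducible polynomial vanishing at $\Gamma_0$. On the line $\rho=\rho_0$, both $Q(\Lambda)$ and $Q_*(\Gamma)$ have a simple zero at $\omega_0$. Hence $|Q_*(\Gamma)/Q(\Lambda)|$ tends to some $c_*>0$ as $\omega\to\omega_0$.

For $1\le j\le2J$ choose an integer $d_j$ with $1\le(c_*\beta)^j|\Gamma_0|^{d_j}\le|\Gamma_0|^{-1}$. Define
$$l_j=(c_*\beta)^j\,\Gamma_0^{k+d_j},\qquad V=Q(\Lambda)C_m+G+\sum_{j=1}^{2J}\{0,\Gamma^{k+d_j}Q_*(\Gamma)^j\}.$$

The set $V$ is built from powers of $\Lambda$, with repetitions. To list them, write $Q(z)$ and each $z^{d_j}Q_*(z)^j$ as a sum of monomials $\pm z^{x_i}$, a coefficient of absolute value $a$ giving $a$ monomials. Form sets of exponents $X_1,\dots,X_H$ in the following order.

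- *First kind:* the $H_1$ sets $x_i+N\{0,\dots,m-1\}$, one for each monomial of $Q$.
- *Second kind:* $2M$ copies of $N\{0,\dots,k\}$.
- *Third kind:* the singletons $\{N(k+x_i)\}$, one for each monomial of each $z^{d_j}Q_*(z)^j$.

The number $H$ and the exponents $x_i$ do not depend on $k$.

For $\mathbf y\in\mathbb C^H$ define $V(\mathbf y)$ like $V$, with two changes. The monomial with index $i$ is multiplied by $y_i$. In $G$, the set $\{-M,\dots,M\}$ is replaced by $-M+\sum\{0,y_i\}$, summed over the indices of the second kind. Then $V(\mathbf 1)=V$, where $\mathbf 1=(1,\dots,1)$, and (2.1) gives
$$V(\mathbf y)\prec\sum_{i=1}^H\sum_{x\in X_i}\{0,y_i\Lambda^x\}.\tag{5.1}$$

The next lemma will ensure that no switch is used twice.

**Lemma 8.** *For large $k$ there are integers $g_0=0,g_1,\dots,g_H$ such that the sets $X_i+g_i-g_j$, $0\le j<i\le H$, are pairwise disjoint subsets of $\{0,\dots,Nm-1\}$.*

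*Proof.* For $i\le H_1$ take $g_i=(d+1)(2^i-1)$. The numbers $2^i-2^j$ with $j<i$ are distinct, and $0\le x_i\le d$. So the sets with $i\le H_1$ lie in the required range and occupy distinct residues in $(0,N/2)$ modulo $N$.

Let $r(0)=0$. Let $r(i)=1,\dots,2M$ number the indices of the second kind, and let $r(i)=2M+1$ for the third kind. Fix an integer $d'>2\max|x_i|$. Put $g_i'=2^id'$ for the third kind and $g'_i=0$ otherwise. For $i>H_1$ take
$$g_i=3Nk(2^{r(i)}-1)+Ng_i'.$$

Let $i>H_1$, and suppose first that $j=0$ or $j>H_1$. Then $X_i+g_i-g_j$ consists of multiples of $N$, and for large $k$
$$N^{-1}(X_i+g_i-g_j)\subset3k(2^{r(i)}-2^{r(j)})+[0,2k]\subset[0,m).$$
Pairs with different values of $2^{r(i)}-2^{r(j)}$ give disjoint sets. If two different pairs give the same value, then both indices $i$ are of the third kind, and the two indices $j$ are equal or both of the third kind. In either case the two numbers $g'_i-g'_j$ are different multiples of $d'$, so the two singletons differ.

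The remaining sets, with $1\le j\le H_1<i$, are translates by $-g_j$ of the disjoint sets $X_i+g_i\subset[3Nk,Nm)$. The residues $-g_j$ are distinct and lie in $(-N/2,0)$, so no further intersection occurs. ∎

We fix an odd $k$ large enough for Lemmas 7 and 8, and we fix the corresponding $\theta_e$ and $g_i$.

### 5.2. Choice of the angle

A *window* consists of $Nm$ consecutive cells, of which only the last may end with $v=1$. Number the windows by $\nu\geq0$. A *schedule* is a sequence with $\Omega_0=0$ and $\Omega_{\nu+1}-\Omega_\nu\in\{0,1\}$; this difference is the last rotation digit of window $\nu$. With $F_\nu=\Gamma^{m\nu}\zeta^{\Omega_\nu}$ we have
$$\sum_{\nu\geq0}F_\nu\Big(K_m+\sum_{x=0}^{Nm-1}\Lambda^x\{0,1,1-P\}\Big)\subset\rho\,\mathcal R_\ell.\tag{5.2}$$

Suppose that the digits $V$ were available in every window. Those containing $Q$ or $Q_*$ are very small, so they act at the scale of much later windows. Given $n\geq1$, put $T=2Jn$ and define, for $\nu\geq T$,
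$$S_\nu=K_m+t_\nu C_m+G+\sum_{j=1}^{2J}\{0,z_{\nu,j}\},$$
$$t_\nu=Q(\Lambda)\frac{F_{\nu-n}}{F_\nu},\qquad z_{\nu,j}=\Gamma^{k+d_j}Q_*(\Gamma)^j\,\frac{F_{\nu-jn}}{F_\nu}.$$

**Lemma 9.** *There are $n$, a schedule whose increments have period $T$, and a point $(\rho_0,\omega')\in\mathcal U$ at which*
$$\overline B(R)\subset S_\nu+B(R|\Gamma|^m)\qquad\text{for all }\nu\geq T.\tag{5.3}$$

*Proof.* Let $\eta=\delta/(2J^2)$. Since $\zeta_0$ is not a root of unity, there are positive integers $h_e$, $e\in\mathbb Z/J$, with $|\zeta_0^{h_e}-\theta_e/\theta_{e-1}|<\eta$.

For $n\geq\max h_e$, let $\Omega_{\nu+1}-\Omega_\nu=1$ exactly when $2ne\le\nu<2ne+h_e$ for some integer $e\geq0$. Then $\Omega_\nu=h_0+\dots+h_e$ throughout the interval $Z_e=[2ne+n,2ne+2n)$.

Keep $\rho=\rho_0$. By the intermediate value theorem, for large $n$ there are angles $\omega^{(n)}\to\omega_0$ at which $|Q(\Lambda)|=\beta\delta^n$. At these angles $|t_\nu|=\beta$, and
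$$Q_*(\Gamma)\Gamma^{-mn}=(c_*\beta+o(1))\gamma_1$$
for a unit complex number $\gamma_1$ depending on $n$. Hence, uniformly in $\nu$ as $n\to\infty$,
$$z_{\nu,j}=l_j\gamma_1^j\zeta^{\Omega_{\nu-jn}-\Omega_\nu}+o(1).$$

Given $\nu\geq T$, choose $p\in\{1,2\}$ and $e$ with $\nu-pn\in Z_e$. For $0\le i<J$ we have $\nu-(p+2i)n\in Z_{e-i}$. Therefore
$$\zeta^{\Omega_{\nu-(p+2i)n}-\Omega_{\nu-pn}}=\zeta^{-(h_{e-i+1}+\dots+h_e)}$$
lies within $J\eta+o(1)$ of $\theta_{e-i}/\theta_e$. Thus $z_{\nu,p+2i}$ lies within $J\eta+o(1)$ of $\gamma_0\gamma^il_{p+2i}\theta_{e-i}$, where
$$\gamma=\gamma_1^2,\qquad\gamma_0=\gamma_1^p\zeta^{\Omega_{\nu-pn}-\Omega_\nu}/\theta_e.$$

The finite sets $K_m,C_m,G$ differ by $o(1)$ from their values at $\omega_0$. The total error with respect to Lemma 7 is at most $J^2\eta+o(1)$, which is less than $\delta$ for large $n$. We take $\omega'=\omega^{(n)}$. ∎

Fix $n$ and the schedule. Define $S_\nu(\mathbf y)$ from $V(\mathbf y)$ as $S_\nu$ was defined from $V$. Regrouping the terms gives, for every $\nu_0\geq0$,
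$$\sum_{\nu\geq\nu_0+T}F_\nu S_\nu(\mathbf y)\prec\sum_{\nu\geq\nu_0}F_\nu\big(K_m+V(\mathbf y)\big).\tag{5.4}$$

We have $S_{\nu+T}(\mathbf y)=S_\nu(\mathbf y)$ for all parameters. So (5.3) consists of finitely many coverings of a compact disc by finitely many open discs. It therefore holds for $S_\nu(\mathbf y)$ whenever $(\rho,\omega,\mathbf y)$ belongs to some open neighbourhood $\mathcal N\subset\mathcal U\times\mathbb C^H$ of $(\rho_0,\omega',\mathbf 1)$. Since $|F_{\nu+1}/F_\nu|=|\Gamma|^m$, iterating (5.3) gives
$$F_{\nu_1}\overline B(R)\subset\sum_{\nu\geq\nu_1}F_\nu S_\nu(\mathbf y)\qquad\text{on }\mathcal N,\text{ for every }\nu_1\geq T.\tag{5.5}$$

### 5.3. Choice of the ratio

It remains to produce the digits $V(\mathbf y)$ from the switches.

*Proof of Proposition 5.* We have $F_{\nu+T}=\Phi F_\nu$, where $\Phi=\rho^{-a'}\zeta^{b'}$ for positive integers $a',b'$. Move $\omega'$ slightly, keeping $(\rho_0,\omega',\mathbf 1)\in\mathcal N$, so that $e^{-i\omega'}$ has prime order $q>b'$.

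Choose integers $0=n_0<n_1<\dots<n_H$ with $b'n_i\equiv sb\,g_i\pmod q$. Define functions of $(\rho,\omega)$ by
$$Y_i=\Phi^{n_i}\Lambda^{-g_i},\qquad y_i=\frac{P-Y_1-\dots-Y_{i-1}}{Y_i}\qquad(1\le i\le H).$$

At $\omega=\omega'$ each $Y_i$ is a power of $\rho$. If the gaps $n_i-n_{i-1}$ are large, then $Y_1$ and the ratios $Y_{i+1}/Y_i$ are as small as we wish, uniformly for $\rho\geq\rho_0$. Since $P(\rho_0)=0$ and $P$ is strictly increasing, the real equation
$$P=Y_1+\dots+Y_H$$
has a solution $\rho'$ as close to $\rho_0$ as we wish. At $(\rho',\omega')$ we have $y_i=1+\sum_{j>i}Y_j/Y_i$. We can thus fix the $n_i$ so that $(\rho',\omega',\mathbf y(\rho',\omega'))\in\mathcal N$. By continuity, the same holds for all $(\rho,\omega)$ near $(\rho',\omega')$.

For all parameters, for $\nu\geq\nu_0:=n_HT$ and for $x\in X_i$, we have the identity
$$F_\nu\Lambda^xy_i=F_{\nu-n_iT}\,\Lambda^{x+g_i}P-\sum_{j=1}^{i-1}F_{\nu-(n_i-n_j)T}\,\Lambda^{x+g_i-g_j}.$$
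Give the first term on the right the index $j=0$. The set $\{0,1,1-P\}$ contains translates of both $\{0,P\}$ and $\{0,1\}$. So the $j$-th term is the difference between two settings of the switch in cell $x+g_i-g_j$ of window $\nu-(n_i-n_j)T$.

By Lemma 8 the position of this cell determines $(i,j,x)$, and its window then determines $\nu$. Hence no switch is used twice. From (2.1), (5.1) and (5.2) we get
$$\sum_{\nu\geq\nu_0}F_\nu\big(K_m+V(\mathbf y)\big)\prec\rho\,\mathcal R_\ell.$$

By (5.4) and (5.5), $\rho\mathcal R_\ell$ contains a translate of $F_{\nu_0+T}\overline B(R)$ for all parameters near $(\rho',\omega')$. The translation is a fixed series, converging geometrically, whose terms are continuous in the parameters. So the disc moves continuously. A smaller disc is then contained in $\mathcal R_\ell$ for all parameters in a smaller neighbourhood. ∎

## 6. From a disc to local controllability

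By rotating before its first extension, the finger can turn a small copy of its workspace around the base. So we need interior points at every small distance from the base.

Let $\mathcal W_0$ be the set of concatenations of the letter $(0,0)$ and of words that begin with $(1,0)$ and have at most four rotations. It contains all straight words.

**Proposition 10.** *Let $\rho<\rho_c$, let $\omega/\pi$ be irrational and let $U$ be an open disc. Let $\mathcal W$ be the set of all words; if $1$ has no finite expansion in base $\rho$, one may also take $\mathcal W=\mathcal W_0$. Then $O=\bigcup_{w\in\mathcal W}f_w(U)$ meets every circle $|z|=r$ with $0<r\le1$.*

We begin with a numerical lemma. We write $c^\pm=\max\{\pm c,0\}$.

**Lemma 11.** *Let $(c_j)$ be real numbers with $c_0=1$ and $c_{j+1}=\tau c_j-c_{j-1}$, where $|\tau|\le2$. Put $\kappa=0.54$ and*
$$\Sigma_n^\pm=\sum_{j=1}^{n-1}\kappa^jc_j^\pm+\frac{\kappa^nc_n^\pm}{1-\kappa},\qquad\Sigma^\pm=\max_{1\le n\le4}\Sigma_n^\pm.$$
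*Then $\Sigma^->0.465$ or $\Sigma^+/\kappa+\Sigma^->1.01$.*

*Proof.* Suppose that both inequalities fail. Put $a=c_1$ and $p=\tau a$. From $\Sigma_1^\pm$ we get $-0.4<a<0.47$. So $p\le2|a|<1$ and $c_2=p-1<0$. From $\Sigma_2^-\geq0.63(1-p)$ we get $p>0.26$. Moreover
$$c_3=-a-\frac{p(1-p)}a,\qquad c_4=1-2p-\frac{p^2(1-p)}{a^2}.$$
Thus $c_3$ has sign opposite to $a$, and $|c_3|\geq2\sqrt{p(1-p)}$. The lower bounds below are concave in $p$ on the stated intervals, so it suffices to check the endpoints.

Let $a>0$. Then
$$\Sigma_3^-\geq0.29(1-p)+0.68\sqrt{p(1-p)},\qquad\Sigma_1^+/\kappa\geq1.08p.$$
The first bound exceeds $0.465$ on $[0.26,0.55]$. The sum of the two exceeds $1.01$ on $[0.55,1]$.

Let $a<0$, so that $p<0.8$. Then
$$\Sigma_3^+/\kappa+\Sigma_2^-\geq1.26\sqrt{p(1-p)}+0.27p+0.63(1-p),$$
which exceeds $1.01$ on $[0.26,0.6]$. On $[0.6,0.8]$ we have $-c_4\geq2p-1+6.25p^2(1-p)\geq1.1$. Hence $\Sigma_4^-\geq0.27p+0.29(1-p)+0.2>0.465$.

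Every case gives a contradiction. ∎

We now assume the hypotheses of Proposition 10. A pair $(x,\varphi)$, with $\varphi$ taken modulo $2\pi$, stands for the line $\Re(e^{-i\varphi}z)=x$. A word $w$ acts on lines by $f_w^{-1}$. In particular, the letter $(u,v)$ acts by
$$(x,\varphi)\mapsto\big(\rho x-u\cos(\varphi+v\omega),\ \varphi+v\omega\big).$$
On $y=x/\cos\varphi$, a straight letter acts by $y\mapsto\rho y-u$. Call a line *free* if it misses $O$. Words of $\mathcal W$ send free lines to free lines.

Let $I=[0.1,1.1]$, and note that $1.1<1/(\rho-1)$. To *wait* means to apply straight letters, with $u=1$ exactly when $\rho y\geq1.1$. Waiting keeps $I$ invariant and brings every $y\in(0,1.1]$ into $I$.

Put
$$m_0=\min_\varphi\max\{|\cos\varphi|,|\cos(\varphi+\omega)|\}>0,\qquad\varepsilon=m_0/1000.$$
Let $\mathcal B$ be the compact set of free lines $(x,\varphi)$ with $|\cos\varphi|\geq\varepsilon$ and $y\in I$. Our aim is to show that $\mathcal B$ is empty.

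**Lemma 12.** *There is $n_*$ such that each element of $\mathcal B$ is sent into $\mathcal B$ by a word of length at most $n_*$ that has between one and four rotations, all occurring after its first letter $(1,0)$.*

We call such a word a *move*. It belongs to $\mathcal W_0$, and it still does if we change the extension digit of one of its rotations.

*Proof.* First apply straight letters, with $u=1$ exactly when $\rho y>1$. The orbit stays in $(0,1/(\rho-1))$ and both digits occur infinitely often. So the orbit visits $(\rho^{-2},\rho^{-1}]$ infinitely often.

If $\mathcal W$ is the set of all words, the value $\rho^{-1}$ never occurs. Indeed, the letter $(1,0)$ would give a free line through $0$, whereas every such line meets one of the discs $\rho^{-n}\zeta^nU$. If $\mathcal W=\mathcal W_0$, this value occurs at most once, since a repetition would give a finite expansion of $1$.

So, after at least one extension, we arrive at $\rho^{-2}<y<\rho^{-1}$. We may stop here, or apply $(1,0)$ and arrive at $\rho y-1\in(-0.46,0)$.

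Put $c_j=\cos(\varphi+j\omega)/\cos\varphi$. This sequence satisfies the hypotheses of Lemma 11 with $\tau=2\cos\omega$. For a sign $\pm$ and $1\le n\le4$, consider the continuation that rotates at its first $n$ letters and is straight afterwards. Let it extend exactly those phalanxes whose number $j$ of accumulated rotations satisfies $\pm c_j>0$ and $|\cos(\varphi+j\omega)|>\varepsilon$. Let $h^\pm$ be the largest value of $\pm\Re(e^{-i\varphi}z)/\cos\varphi$ at the four points $z$ reached in this way. We claim that
$$h^+>y\qquad\text{or}\qquad h^->1-\rho y.\tag{6.1}$$

If $|c_1|\geq1$, then $|\cos(\varphi+\omega)|\geq m_0$, and one of $h^\pm$ is at least $1/(\rho-1)>1$. Otherwise $|\cos\varphi|\geq m_0$, so the directions excluded by $\varepsilon$ have $|c_j|\le0.001$. Since $1/\rho>\kappa$, this gives
$$h^-\geq\Sigma^--0.002,\qquad\rho h^+\geq\Sigma^+/\kappa-0.003.$$
If (6.1) failed, we would have $h^-<0.46$ and $\rho h^++h^-\le1$, contradicting Lemma 11.

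By (6.1), a continuation from $y$ or from $\rho y-1$ crosses the line. Stop at its first phalanx that reaches the line, and change the extension digit of that letter to $0$. The resulting line $(x',\varphi')$ has $|\cos\varphi'|>\varepsilon$ and $0<x'/\cos\varphi'\le1$. For all nearby initial lines of $\mathcal B$, the same word followed by a bounded wait leads into $\mathcal B$. Compactness gives $n_*$. ∎

*Proof of Proposition 10.* Suppose that $\mathcal B\neq\emptyset$, and put $A=2\rho^{4n_*+1}$. A *cluster of order $k$ and size $\theta$* consists of a line $(x,\varphi)\in\mathcal B$ and real numbers $t_1,\dots,t_k$ with $\theta/A\le|t_i|\le\theta$, such that all the lines
$$(x+t,\varphi),\qquad t\in\sum_{i=1}^k\{0,t_i\},$$
are free. A move or a wait of length $n$, applied to all these lines, gives a cluster of size $\rho^n\theta$.

We show by induction that there are clusters of every order with arbitrarily small size. Order $0$ is trivial. Let $0<\eta<1$. Since $\omega/\pi$ is irrational, there is $n'$ such that for every $\varphi$ some $j\in\{1,\dots,n'\}$ satisfies
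$$\eta/2\le|\cos(\varphi+j\omega)|\le\eta.$$

Take a cluster of order $k$ and size less than $\eta\rho^{-n_*n'}$, and choose $j$ for its angle $\varphi$. Apply moves as long as more than four of the $j$ rotations remain. Then wait until the size lies in $[\eta,\rho\eta)$. At most four further moves, forming a word of length $n\le4n_*$, now include the $j$-th rotation.

Changing the extension digit of that rotation gives another word of $\mathcal W$. It shifts all the resulting lines by the same amount $t_{k+1}$, with $\eta/2\le|t_{k+1}|\le\rho^{n-1}\eta$. The new size lies in $[\rho^n\eta,\rho^{n+1}\eta)$. So we have a cluster of order $k+1$ and size less than $A\eta$, which completes the induction.

For a large fixed $n$, the discs $f_{(0,0)}^n(U)$ and $f_{(1,0)}^n(U)$ lie in $O$ and are close to $0$ and to $1/(\rho-1)$, respectively. For every $(x,\varphi)\in\mathcal B$, their images under $z\mapsto\Re(e^{-i\varphi}z)$ are intervals of a fixed length $\lambda>0$. They lie on opposite sides of $x$, at bounded distance from it.

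Take a small cluster of order $k$ and wait until its size lies in $[\lambda/(2\rho),\lambda/2)$. The set $x+\sum\{0,t_i\}$ contains $x$, has gaps smaller than $\lambda$, and has diameter at least $k\lambda/(2\rho A)$. For large $k$ it meets one of the two intervals. Then a line of the cluster is not free, a contradiction. Hence $\mathcal B=\emptyset$.

Finally let $0<r\le1$, and let $w_n$ be the word obtained by waiting $n$ steps from $y=r$. The preimage of $|z|=r$ under $f_{w_n}$ is a circle of radius $\rho^nr$ centred on the real axis. For large $n$ it passes through a point of $I$. Along a subsequence these circles converge locally to a line $(y,0)$ with $y\in I$. This line meets the open set $O$, so one of the circles does too. Thus $|z|=r$ meets $f_{w_n}(O)\subset O$. ∎

By Proposition 10 and the density of the powers of $\zeta$, the open discs $\zeta^jf_w(U)$, with $j\geq0$ and $w\in\mathcal W$, cover the annulus $1/\rho\le|z|\le1$. By compactness there is a finite set $\mathcal F$ of pairs $(j,w)$ with
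$$\{1/\rho\le|z|\le1\}\subset\bigcup_{(j,w)\in\mathcal F}\zeta^jf_w(U).\tag{6.2}$$
This covering persists under small changes of $(\rho,\omega)$.

Let $j_0$ be the largest $j$ occurring in $\mathcal F$. For $n\geq j_0$, the map $z\mapsto\rho^{-n}\zeta^jz$ is that of a word of retracted letters. Hence (6.2) and $U\subset\mathcal R$ together imply
$$\overline B(\rho^{-j_0})\subset\mathcal R.\tag{6.3}$$

*Proof of Theorem 2.* If $\mathcal R$ contains an open disc $U$, then $\rho<\rho_c$ by Theorem 1(1), and (6.3) applies. The converse is immediate. ∎

*Proof of Theorem 1(2).* Take any non-empty open subset of $(1,\rho_c)\times(0,\pi)$. By Proposition 5, it has a non-empty open subset on which $\mathcal R_\ell$ contains a fixed disc $U$. In this subset choose a point with $\omega/\pi$ irrational and $\rho$ transcendental. There (6.2) holds with $\mathcal W=\mathcal W_0$. Both (6.2) and $U\subset\mathcal R_\ell$ hold on a neighbourhood of this point, and so does (6.3). ∎

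## 7. Avoiding self-intersections: small angles

*Proof of Theorem 1(3).* Let $\ell$ be given by Lemma 4 for $\rho_2$. The control sequences in the proof of Theorem 1(2) consist of a retracted word, a word of $\mathcal W_0$, and a sequence of the type defining $\mathcal R_\ell$. So the directions of two consecutive extended phalanxes differ by at most $\ell+5$ rotations.

Choose $n$ with $\rho_1^{-n}/(\rho_1-1)<1/2$, and put
$$\omega_1=\frac{\pi}{3(\ell+5+n)}.$$
We show that none of these configurations has self-intersections when $\rho_1<\rho<\rho_2$ and $\omega<\omega_1$.

Let phalanx $j$ be extended, and let $j'$ be the next extended one. The directions of the phalanxes $j',\dots,j'+n$ make angles of at most $\pi/3$ with that of phalanx $j$. Measure displacements in the direction of phalanx $j$. Then phalanx $j'$ advances by at least $\rho^{-j'}/2$, and the next $n$ phalanxes do not go back. All later phalanxes have total length at most
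$$\frac{\rho^{-j'-n}}{\rho-1}<\frac{\rho^{-j'}}2.$$
So everything after the endpoint of phalanx $j$ lies in the open half-plane ahead of that endpoint, and cannot meet phalanx $j$. ∎

## 8. Conclusions

We found that the ratio $\sqrt{2+\sqrt2}$ separates fingers whose workspace has zero area from fingers that are locally controllable for an open and dense set of parameters. The value comes from counting configurations. For small angles it is not lowered by forbidding self-intersections. The rotation control plays two roles in the proof: it increases the number of configurations, and it supplies the independent directions needed to cover a disc.

Some questions remain open. We have not shown that the open set of Theorem 1(2) has full measure, and the proof gives no explicit parameters close to $\rho_c$. Theorem 1(3) concerns final configurations, and not the motion between them. For large angles we do not know the critical ratio for configurations without self-intersections.
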